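\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\Tr}{Trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{On the Optimality of Edge Insertion in the Tensor Ring Format}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A rank of a tensor ring can be lowered at the expense of the remaining ranks. The edge insertion algorithm of Mickelin and Karaman, combined with zero padding, lowers a rank from $r_0$ to $s_0$ and multiplies all other ranks by $\lceil r_0/s_0\rceil$. Unfolding matrices only require the factor $r_0/s_0$. In this paper, we show that rounding up is unavoidable. Firstly, we prove that for a tensor with injective cores, every exact representation pays the factor $\lceil r_0/s_0\rceil$ on all but at most five of the other edges, whatever the ranks and the length of the ring. Lowering one rank by one therefore doubles all but five of the others. Secondly, we reduce five to two when $r_0/s_0$ is within $1/2$ of its ceiling, and construct conversions showing that two is optimal. Lastly, we prove weaker bounds for short rings and general graphs, for generic cores with small mode sizes, and for approximations to arbitrary accuracy.
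\end{abstract}

\maketitle

\section{Introduction}
Tensor decompositions replace an array with exponentially many entries by a few small factors, whose sizes are governed by a vector of ranks. We consider the tensor ring format (or TR-format) \cite{zhao}, in which $T\in\R^{n_1\times\cdots\times n_d}$ is written as
\begin{equation}\label{eq:TR}
T(i_1,\ldots,i_d)=\Tr\bigl(G_1(i_1)\cdots G_d(i_d)\bigr),\qquad G_k(i_k)\in\R^{r_{k-1}\times r_k},
\end{equation}
with $r_d=r_0$. The $G_k$ are the cores, $r=(r_0,\ldots,r_{d-1})$ is the vector of ranks, and the storage cost is $\sum_k r_{k-1}n_kr_k$. We regard $r_k$ as attached to edge $k$ of a cycle. The case $r_0=1$ is the tensor train format \cite{oseledets}.

A tensor has a unique minimal vector of ranks as a train, but may have many as a ring \cite{yelim,MK}. Mickelin and Karaman \cite[Sec.~4.2]{MK} gave inexpensive algorithms, edge insertion and edge deletion, for passing between rank vectors. Up to a cyclic shift, these perform the conversion
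\begin{equation}\label{eq:insertion}
(r_0,r_1,\ldots,r_{d-1})\longmapsto(r_0/\rho,\ \rho r_1,\ldots,\rho r_{d-1}),
\end{equation}
where $\rho$ is a divisor of $r_0$. In this paper, we ask how far Eq.~\eqref{eq:insertion} can be improved, and in particular whether $\rho$ has to be an integer.

\subsection{Prior work}
Conversions between graph-based formats were studied earlier by Handschuh \cite{handschuh}, and recently by Caro, McHugh and Strelchuk \cite{caro}. Garz\'on Mora and Haase \cite{garzon} study containments between formats based on trees. For rings, containment can be phrased as one iterated matrix multiplication tensor being a restriction of another. This viewpoint is found in \cite{LQY,CLVW}, and we use it throughout.

The standard lower bound comes from unfolding matrices \cite{zhao}. Call a representation \emph{injective} if, for each $k$, the matrices $G_k(i_k)$ span $\R^{r_{k-1}\times r_k}$. This holds for generic cores when all $n_k\geq r_{k-1}r_k$. The $j$:th unfolding of $T$ then has rank $r_0r_j$, so any other representation, with ranks $s$, satisfies
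\begin{equation}\label{eq:unfolding}
s_j\geq \frac{r_0}{s_0}\,r_j,\qquad j=1,\ldots,d-1.
\end{equation}
This settles the case where $s_0$ divides $r_0$, which includes the quadratic cost of turning a ring into a train (see e.g., \cite{jeannin}).

The closest result that we know of beyond Eq.~\eqref{eq:unfolding} is the work of Gesmundo, Lysikov and Steffan \cite{GLS} on the quantum max-flow of the bridge graph. In our terms it concerns $d=3$ and $r_2=1$, where a conversion exists precisely when some sum of $s_2$ Kronecker products of an $s_0\times r_0$ and an $s_1\times r_1$ matrix is injective. Their results show that Eq.~\eqref{eq:unfolding} is not always sufficient. They also show that the ranks $(3,2,1)$ can be converted into $(2,3,2)$, so that non-integer factors do occur.

Two structural results for matrix product states are also related. Two injective representations of one tensor differ by changes of bases \cite{molnar1}. If a translation-invariant core generates the same tensors as an injective one for all lengths, then it can be reduced to the injective one \cite{molnar2}. Our Prop.~\ref{prop:structure} is in the spirit of the latter result, but the competing representation is neither injective nor translation-invariant, and the length of the ring is fixed.

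\subsection{Remaining challenges}
Write $\rho=r_0/s_0$. After padding $r_0$ with zeros, Eq.~\eqref{eq:insertion} achieves $s_j=\lceil\rho\rceil r_j$. This leaves two questions.
\begin{itemize}
\item \textbf{Fractional edge insertion:} Suppose that all ranks equal $1000$ and that one of them is to become $999$. Eq.~\eqref{eq:unfolding} allows the other ranks to be $1002$, whereas edge insertion makes them $2000$. Can large ranks be traded against each other at a nearly fractional rate?
\item \textbf{Savings on individual edges:} On how many edges can a conversion do better than edge insertion?
\end{itemize}

\subsection{Contributions}
Let $T$ have an injective representation with ranks $r$, and consider any exact representation with ranks $s$, where $s_0<r_0$.
\begin{enumerate}
\item \textbf{Optimality of edge insertion:} We prove that $s_j\geq\lceil\rho\rceil r_j$ for all but at most five $j\neq0$ (Thm.~\ref{thm:main}). The number five depends neither on $d$ nor on the ranks. In the example above, all but five of the other ranks must be at least $2000$.

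\item \textbf{A sharp count of the exceptions:} If $\lceil\rho\rceil-\rho\leq1/2$, there are at most two exceptions. For every $d\geq3$, we construct conversions in this range which improve on edge insertion on two edges and match it on the rest (Thm.~\ref{thm:example}).

\item \textbf{Extensions:} We bound how far two edges can fall below the factor $\lceil\rho\rceil$, which gives results for $d=3$ and for general graphs (Thm.~\ref{thm:pairs} and Cor.~\ref{cor:graph}). For generic cores with all ranks equal to $R$ and arbitrary mode sizes $n_k\geq2$, there are $\mathcal{O}(\log R)$ exceptions (Cor.~\ref{cor:generic}). If the injective tensor is only a limit of tensors with ranks $s$, there are at most $(s_0-1)^2$ exceptions (Thm.~\ref{thm:border}).
\end{enumerate}

Sec.~\ref{sec:conversion} reformulates the problem and contains the constructions. Sec.~\ref{sec:negative} proves the main theorem, and Sec.~\ref{sec:extensions} the extensions.

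\subsection{Notation}
We assume $d\geq3$. The format is invariant under cyclic shifts, so the edge being lowered is always labeled $0$. Given rank vectors $r$ and $s$ with $s_0<r_0$, we put
\[
\rho=r_0/s_0,\qquad \tau=\lceil\rho\rceil\geq 2,
\]
and call an edge $j\neq0$ \emph{exceptional} if $s_j<\tau r_j$. We write $r\preceq s$ if every tensor, of any mode sizes, that has a representation with ranks $r$ also has one with ranks $s$.

For matrices, $\otimes$ is the Kronecker product, so $I_N\otimes W$ is block diagonal with $N$ copies of $W$. A vector $u\in(\R^a)^N$ has blocks $u_1,\ldots,u_N$, and $\cX^N$ is the space of vectors with all blocks in the subspace $\cX\subseteq\R^a$.

\section{Conversion between TR-formats}\label{sec:conversion}
This section first expresses the relation $r\preceq s$ as a matrix identity. The identity recovers edge insertion and leads to a conversion with lower storage cost.

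\subsection{Injective representations}
The following is a standard reformulation, cf.~\cite{LQY,CLVW}.

\begin{lemma}\label{lemma:equiv}
The following are equivalent.
\begin{enumerate}
\item[(a)] $r\preceq s$.
\item[(b)] Some tensor having an injective representation with ranks $r$ has a representation with ranks $s$.
\item[(c)] There are linear maps $\Phi_k:\R^{r_{k-1}\times r_k}\to\R^{s_{k-1}\times s_k}$, $2\leq k\leq d-1$, and matrices $P,Q$ such that, for all $X_2,\ldots,X_{d-1}$,
\begin{equation}\label{eq:open}
P^T\bigl(I_{s_0}\otimes\Phi_2(X_2)\cdots\Phi_{d-1}(X_{d-1})\bigr)Q=I_{r_0}\otimes X_2\cdots X_{d-1}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the existence of linear maps $\Phi_1,\ldots,\Phi_d$ with
\begin{equation}\label{eq:trace}
\Tr\bigl(\Phi_1(X_1)\cdots\Phi_d(X_d)\bigr)=\Tr(X_1\cdots X_d).
\end{equation}
Applying such maps to the matrices $G_k(i_k)$ gives (a), and (a) implies (b). Given (b), select a basis among the matrices $G_k(i_k)$ for each $k$, and let $\Phi_k$ send it to the corresponding matrices of the second representation. Eq.~\eqref{eq:trace} follows by multilinearity.

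Finally, $\Tr(X_1WX_d)=u^T(I_{r_0}\otimes W)v$, where $u$ lists the rows of $X_1$ and $v$ the columns of $X_d$. The left hand side of Eq.~\eqref{eq:trace} can be written in the same way. With $P,Q$ the matrices of $\Phi_1,\Phi_d$ in these coordinates, Eq.~\eqref{eq:trace} becomes Eq.~\eqref{eq:open}.
\end{proof}

Taking ranks in Eq.~\eqref{eq:open} gives
\begin{equation}\label{eq:rank}
\rank\bigl(\Phi_2(X_2)\cdots\Phi_{d-1}(X_{d-1})\bigr)\geq\rho\,\rank(X_2\cdots X_{d-1}).
\end{equation}

\begin{lemma}\label{lemma:reduce}
Let $r\preceq s$.
\begin{enumerate}
\item[(a)] The relation is preserved when both vectors are restricted to the same set of at least three edges.
\item[(b)] The relation is preserved when $r_k$ and $s_k$ are both multiplied by a positive integer $c_k$, for each $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), merge the modes between consecutive retained edges and multiply the corresponding cores. This preserves injectivity, so Lemma~\ref{lemma:equiv} applies. For (b), use the linear maps $X\otimes Y\mapsto\Phi_k(X)\otimes Y$, with $Y\in\R^{c_{k-1}\times c_k}$, in Eq.~\eqref{eq:trace}.
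\end{proof}

Neither operation changes the quotients $s_k/r_k$. To prove lower bounds, we may therefore keep only the edges of interest and assume that $r_1=\cdots=r_{d-1}=R$. In that case, setting all $X_k=I_R$ in Eq.~\eqref{eq:open} shows that $P$ and $Q$ are injective.

\subsection{Edge insertion}
Take $\Phi_k(X)=I_\tau\otimes X$. The matrix between $P^T$ and $Q$ in Eq.~\eqref{eq:open} then consists of $\tau s_0\geq r_0$ copies of $X_2\cdots X_{d-1}$. Letting $P$ and $Q$ select $r_0$ of them gives
\begin{equation}\label{eq:upper}
(r_0,r_1,\ldots,r_{d-1})\preceq(s_0,\tau r_1,\ldots,\tau r_{d-1}).
\end{equation}
This is the conversion of \cite{MK}, preceded by zero padding.

\subsection{Conversion with lower storage cost}
When $s_0$ does not divide $r_0$, some of the $\tau s_0$ copies above are unused. We now spend two unused copies to lower two ranks.

\begin{theorem}\label{thm:example}
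For all $d\geq3$, $\tau\geq3$ and $r_2,\ldots,r_{d-2}\geq1$,
\[
(\tau^2-2,\ \tau,\ r_2,\ldots,r_{d-2},\ \tau)\preceq(\tau,\ \tau^2-1,\ \tau r_2,\ldots,\tau r_{d-2},\ \tau^2-1).
\]
Here $\rho=\tau-2/\tau$, and the edges $1$ and $d-1$ are exceptional.
\end{theorem}
\begin{proof}
Let the columns of $U\in\R^{\tau^2\times(\tau^2-1)}$ be a basis for the kernel of the functional $v\otimes b\mapsto v^Tb$ on $\R^\tau\otimes\R^\tau$. Start from $\Phi_k(X)=I_\tau\otimes X$, multiply $\Phi_2$ by $U^T$ from the left, and multiply $\Phi_{d-1}$ by $U$ from the right. With $W=X_2\cdots X_{d-1}\in\R^{\tau\times\tau}$, Eq.~\eqref{eq:open} becomes
\begin{equation}\label{eq:goal}
P_1^T(I_{\tau^2}\otimes W)P_2=I_{\tau^2-2}\otimes W,
\end{equation}
where $P_1=(I_\tau\otimes U)P$ and $P_2=(I_\tau\otimes U)Q$. Identify the first two factors of $\R^\tau\otimes\R^\tau\otimes\R^\tau$ with $\R^{\tau\times\tau}$. The range of $I_\tau\otimes U$ is then the kernel of the map $C\otimes b\mapsto Cb$. It suffices to find $P_1,P_2$ with ranges in this kernel that satisfy Eq.~\eqref{eq:goal}.

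Let $K_1=I_\tau$ and let $K_2$ be a cyclic permutation matrix. Both are invertible, and they are orthogonal in the Frobenius inner product. Their orthogonal complement $M\subset\R^{\tau\times\tau}$ has dimension $\tau^2-2$. Define $P_1,P_2$ on $M\otimes\R^\tau$ by
\[
P_i(C\otimes b)=C\otimes b-K_i\otimes K_i^{-1}Cb .
\]
Their ranges lie in the required kernel. Since $M$, $K_1$ and $K_2$ are mutually orthogonal,
\[
\bigl\langle P_1(C\otimes b),\,(I_{\tau^2}\otimes W)P_2(C'\otimes b')\bigr\rangle=\langle C,C'\rangle\,b^TWb' .
\]
In an orthonormal basis of $M$, this is Eq.~\eqref{eq:goal}.
\end{proof}

\begin{example}
For $d=\tau=3$, we obtain $(7,3,3)\preceq(3,8,8)$, whereas edge insertion gives $(3,9,9)$. In other words, the product of a $3\times7$ and a $7\times3$ matrix can be computed by linear maps and a single product of an $8\times3$ and a $3\times8$ matrix.
\end{example}

\section{Negative result}\label{sec:negative}
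This section shows that savings like those of Thm.~\ref{thm:example} cannot be spread along the ring.

\begin{theorem}\label{thm:main}
Let $T$ have an injective TR-representation with ranks $r$, and a TR-representation with ranks $s$, where $s_0<r_0$. Then
\[
s_j\geq\Bigl\lceil\frac{r_0}{s_0}\Bigr\rceil r_j
\]
for all but at most five $j\in\{1,\ldots,d-1\}$. If $\lceil r_0/s_0\rceil-r_0/s_0\leq\frac12$, the inequality holds for all but at most two such $j$.
\end{theorem}

The factor $\lceil r_0/s_0\rceil$ is optimal by Eq.~\eqref{eq:upper}, and the number two is optimal by Thm.~\ref{thm:example} with $\tau\geq4$.

The proof has three steps. Eq.~\eqref{eq:open} says that $s_0$ copies of the maps $\Phi_k$, taken together, respect matrix products on a large pair of subspaces. We first transfer this property to a single copy (Sec.~\ref{sec:transfer}). We then deduce that the interior maps $\Phi_k(X)$ contain an integer number $t$ of exact copies of $X$, where $t$ is close to $\rho$ (Sec.~\ref{sec:structure}). If $t<\rho$, the rest of $\Phi_k$ is too small to make up the difference, and we obtain a contradiction to Eq.~\eqref{eq:rank} (Sec.~\ref{sec:proof}).

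\subsection{From many copies to one}\label{sec:transfer}
We say that a space of matrices $\cJ$ \emph{vanishes on} a pair of subspaces $(\cX,\cY)$ if $x^TJy=0$ for all $x\in\cX$, $J\in\cJ$ and $y\in\cY$. The next lemma uses a filtration of Harder--Narasimhan type, a standard tool for quiver representations \cite{reineke}. We prove the properties that we need. The factor $\frac12$ in the conclusion is essential for the counts in Thm.~\ref{thm:main}.

\begin{lemma}\label{lemma:transfer}
Let $\cJ\subseteq\R^{a\times b}$ be a linear space, and suppose that $\{I_N\otimes J:J\in\cJ\}$ vanishes on $(\widehat\cX,\widehat\cY)$, where $\widehat\cX\subseteq(\R^a)^N$ and $\widehat\cY\subseteq(\R^b)^N$. Then $\cJ$ vanishes on a pair $(\cX,\cY)$ with
\begin{equation}\label{eq:transfer}
\dim\frac{\widehat\cX}{\widehat\cX\cap\cX^N}+\dim\frac{\widehat\cY}{\widehat\cY\cap\cY^N}\leq\frac12\bigl(\codim\widehat\cX+\codim\widehat\cY\bigr).
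\end{equation}
\end{lemma}
\begin{proof}
Call a pair of subspaces $(\cY,\cZ)$ of $\R^b$ and $\R^a$ invariant if $J\cY\subseteq\cZ$ for all $J\in\cJ$. We use the same term for the matrices $I_N\otimes J$. Construct a chain of invariant pairs
\[
(0,0)=(\cY_0,\cZ_0)\subsetneq\cdots\subsetneq(\cY_h,\cZ_h)=(\R^b,\R^a)
\]
as follows. Write $u_i=\dim\cY_i/\cY_{i-1}$ and $w_i=\dim\cZ_i/\cZ_{i-1}$. At step $i$, choose an invariant pair that strictly contains the previous one and maximizes $u_i/(u_i+w_i)$. These quotients are non-increasing in $i$, since otherwise pair $i+1$ would have been a better choice at step $i$.

Consider an invariant pair lying between pairs $i-1$ and $i$, whose dimensions exceed those of pair $i-1$ by $(y,z)$. By maximality,
\begin{equation}\label{eq:semistable}
yw_i\leq zu_i .
\end{equation}
The same inequality holds for an invariant pair lying between $(\cY_{i-1}^N,\cZ_{i-1}^N)$ and $(\cY_i^N,\cZ_i^N)$. Indeed, for $c=1,\ldots,N$, take the $c$:th blocks of those vectors in the pair whose later blocks are zero. This gives $N$ invariant pairs between pairs $i-1$ and $i$. Their dimensions add up to those of the given pair, so we can sum Eq.~\eqref{eq:semistable} over $c$.

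Put $\widehat\cZ=\widehat\cX^\perp$, so that $(\widehat\cY,\widehat\cZ)$ is invariant. Define
\[
y_i=\dim\frac{\widehat\cY\cap\cY_i^N}{\widehat\cY\cap\cY_{i-1}^N},\qquad
z_i=\dim\frac{\widehat\cZ\cap\cZ_i^N}{\widehat\cZ\cap\cZ_{i-1}^N}.
\]
Then $\sum_iz_i=\codim\widehat\cX$ and $\sum_i(Nu_i-y_i)=\codim\widehat\cY$, with all terms non-negative. Apply Eq.~\eqref{eq:semistable} to the invariant pair
\[
\bigl((\widehat\cY\cap\cY_i^N)+\cY_{i-1}^N,\ (\widehat\cZ\cap\cZ_i^N)+\cZ_{i-1}^N\bigr).
\]
This gives the two equivalent inequalities
\begin{equation}\label{eq:two}
y_iw_i\leq z_iu_i,\qquad (Nw_i-z_i)u_i\leq(Nu_i-y_i)w_i .
\end{equation}

For each $k\in\{0,\ldots,h\}$, the space $\cJ$ vanishes on $(\cX,\cY)=(\cZ_k^\perp,\cY_k)$. Since $(\widehat\cX\cap\cX^N)^\perp=\widehat\cZ+\cZ_k^N$, the left hand side of Eq.~\eqref{eq:transfer} for this pair is
\[
L_k=\sum_{i\leq k}(Nw_i-z_i)+\sum_{i>k}y_i .
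\]
The numbers $u_i^2/(u_i^2+w_i^2)$ lie in $[0,1]$ and are non-increasing. We can therefore choose $k$ at random so that $k\geq i$ has probability $u_i^2/(u_i^2+w_i^2)$, for $i=1,\ldots,h$. By Eq.~\eqref{eq:two},
\[
\mathbb{E}L_k=\sum_i\frac{u_i^2(Nw_i-z_i)+w_i^2y_i}{u_i^2+w_i^2}
\leq\sum_i\frac{u_iw_i}{u_i^2+w_i^2}\bigl((Nu_i-y_i)+z_i\bigr).
\]
Since $u_iw_i/(u_i^2+w_i^2)\leq\frac12$, some $k$ satisfies Eq.~\eqref{eq:transfer}.
\end{proof}

\subsection{Structure of the interior cores}\label{sec:structure}
Let $\Psi:\R^{R\times R}\to\R^{a\times b}$ be linear, and let $\cX\subseteq\R^a$ and $\cY\subseteq\R^b$ be subspaces. The \emph{multiplicity} of $\Psi$ on $(\cX,\cY)$ is the rank of the bilinear form
\begin{equation}\label{eq:mult}
(x\otimes\xi,\ y\otimes\eta)\longmapsto x^T\Psi(\xi\eta^T)y
\end{equation}
on $(\cX\otimes\R^R)\times(\cY\otimes\R^R)$.

\begin{lemma}\label{lemma:mult}
If the multiplicity is $t$, then there are linear maps $A:\cX\to\R^{tR}$ and $B:\cY\to\R^{tR}$ such that
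\[
x^T\Psi(W)y=(Ax)^T(I_t\otimes W)By
\]
for all $x\in\cX$, $y\in\cY$ and $W\in\R^{R\times R}$. Moreover, the vectors $(I_t\otimes W)Ax$ span $\R^{tR}$, and so do the vectors $(I_t\otimes W)By$.
\end{lemma}
\begin{proof}
A rank factorization writes Eq.~\eqref{eq:mult} as $\sum_{c=1}^t(A_cx)^T\xi\,\eta^TB_cy$, where $A_1,\ldots,A_t$ are linearly independent, as are $B_1,\ldots,B_t$. Let $A$ and $B$ have these blocks. If $v\in(\R^R)^t$ is orthogonal to all $(I_t\otimes\xi\eta^T)By$, then $\sum_c(v_c^T\xi)B_c=0$ for every $\xi$, so $v=0$. The argument for $A$ is the same.
\end{proof}

\begin{proposition}\label{prop:structure}
Let $D=d-1\geq3$, and suppose that Eq.~\eqref{eq:open} holds with $r_1=\cdots=r_D=R$. Then there are a non-negative integer
\begin{equation}\label{eq:t}
t\geq2\rho-\frac{s_1+s_D}{2R},
\end{equation}
subspaces $E_j\subseteq\R^{s_j}$, and surjective linear maps $\pi_j:E_j\to\R^{tR}$, for $2\leq j\leq D-1$, such that
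\begin{equation}\label{eq:intertwine}
\Phi_j(X)E_j\subseteq E_{j-1},\qquad \pi_{j-1}\Phi_j(X)=(I_t\otimes X)\pi_j\ \text{ on }E_j,
\end{equation}
for all $X$ and $3\leq j\leq D-1$. In particular, $s_j\geq tR$ for $2\leq j\leq D-1$.
\end{proposition}
\begin{proof}
Put $\Psi(W)=\Phi_2(W)\Phi_3(I_R)\cdots\Phi_D(I_R)$, and let $\cJ$ be the span of all matrices
\[
\Phi_2(X_2)\cdots\Phi_D(X_D)-\Psi(X_2\cdots X_D).
\]
By Eq.~\eqref{eq:open}, $P^T(I_{s_0}\otimes J)Q=0$ for all $J\in\cJ$. Apply Lemma~\ref{lemma:transfer} with $N=s_0$ to the ranges of $P$ and $Q$, both of which have dimension $r_0R$. This yields a pair $(\cX,\cY)$ on which $\cJ$ vanishes. Let $t$ be the multiplicity of $\Psi$ on this pair. Lemma~\ref{lemma:mult} gives
\begin{equation}\label{eq:exact}
x^T\Phi_2(X_2)\cdots\Phi_D(X_D)y=(Ax)^T(I_t\otimes X_2\cdots X_D)By
\end{equation}
for all $x\in\cX$ and $y\in\cY$.

We first bound $t$. Let $p$ and $q$ be the codimensions in $\R^{r_0R}$ of the preimages $P^{-1}(\cX^{s_0})$ and $Q^{-1}(\cY^{s_0})$. By Eq.~\eqref{eq:transfer},
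\[
p+q\leq\tfrac12s_0(s_1+s_D)-r_0R .
\]
For $u$ and $v$ in these preimages, Eqs.~\eqref{eq:open} and \eqref{eq:exact} with all $X_k=I_R$ give
\[
u^Tv=\sum_{c=1}^{s_0}\bigl(A(Pu)_c\bigr)^TB(Qv)_c .
\]
As a bilinear form on the two preimages, the left hand side has rank at least $r_0R-p-q$. The right hand side has rank at most $s_0tR$. Dividing by $s_0R$ proves Eq.~\eqref{eq:t}.

Next, for $2\leq j\leq D-1$, let $E_j$ be the span of the vectors
\[
\Phi_{j+1}(X_{j+1})\cdots\Phi_D(X_D)y,\qquad y\in\cY .
\]
For each $e\in E_j$, there is a vector $\pi_j(e)\in\R^{tR}$ such that
\[
x^T\Phi_2(X_2)\cdots\Phi_j(X_j)e=(Ax)^T(I_t\otimes X_2\cdots X_j)\pi_j(e)
\]
for all $x\in\cX$ and all $X_2,\ldots,X_j$. Indeed, by Eq.~\eqref{eq:exact} we can take
\begin{equation}\label{eq:pi}
\pi_j\bigl(\Phi_{j+1}(X_{j+1})\cdots\Phi_D(X_D)y\bigr)=(I_t\otimes X_{j+1}\cdots X_D)By
\end{equation}
for the spanning vectors, and form linear combinations. Since $j\geq2$, the spanning property of $A$ shows that $\pi_j(e)$ is unique, so $\pi_j$ is a well-defined linear map. Since $j\leq D-1$, the spanning property of $B$ shows that $\pi_j$ is surjective. Finally, Eq.~\eqref{eq:intertwine} holds on the spanning vectors by Eq.~\eqref{eq:pi}.
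\end{proof}

\subsection{Counting the exceptional edges}\label{sec:proof}
\begin{proof}[Proof of Thm.~\ref{thm:main}]
By Lemma~\ref{lemma:equiv}, $r\preceq s$. Suppose that there are at least $D\geq3$ exceptional edges. By Lemma~\ref{lemma:reduce}, we can retain edge $0$ and $D$ exceptional edges, and assume that
\[
(r_0,R,\ldots,R)\preceq(s_0,s_1,\ldots,s_D),\qquad s_1,\ldots,s_D<\tau R .
\]
The integer $t$ of Prop.~\ref{prop:structure} then satisfies
\begin{equation}\label{eq:window}
2\rho-\tau<t<\tau .
\end{equation}
If $\tau-\rho\leq\frac12$, this implies $\tau-1<t<\tau$, which is impossible. Taking $D=3$ proves the second claim.

For the first claim, take $D=6$. Since $\rho>\tau-1$, Eq.~\eqref{eq:window} forces $t=\tau-1$. For $2\leq j\leq5$, both $\R^{s_j}/E_j$ and $\ker\pi_j$ therefore have dimension at most $s_j-tR<R$.

By Eq.~\eqref{eq:intertwine}, $\Phi_5(X)$ induces a map $\R^{s_5}/E_5\to\R^{s_4}/E_4$. This map depends linearly on $X\in\R^{R\times R}$ and lies in a space of dimension less than $R^2$. It is therefore zero for some $X_5\neq0$, which means that the range of $\Phi_5(X_5)$ lies in $E_4$. Likewise, $\Phi_3(X)$ maps $\ker\pi_3$ into $\ker\pi_2$, and the same count gives $X_3\neq0$ such that $\Phi_3(X_3)$ is zero on $\ker\pi_3$.

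Choose $X_4$ of rank one with $X_3X_4X_5\neq0$. By Eq.~\eqref{eq:intertwine}, the range of $\Phi_4(X_4)\Phi_5(X_5)$ lies in $E_3$, and $\pi_3$ maps it into the range of $I_t\otimes X_4$, which has dimension $t$. The restriction of $\Phi_3(X_3)$ to $E_3$ factors through $\pi_3$. Hence
\[
\rank\bigl(\Phi_3(X_3)\Phi_4(X_4)\Phi_5(X_5)\bigr)\leq t=\tau-1<\rho .
\]
With $X_2=X_6=I_R$, this contradicts Eq.~\eqref{eq:rank}.
\end{proof}

\begin{remark}
Suppose that $s_j>\rho r_j$ for all $j\neq0$. Then $(s_j/r_j)^K\geq\lceil\rho^K\rceil$ for large $K$, so Eq.~\eqref{eq:upper} converts the ranks $(r_k^K)_k$ into $(s_k^K)_k$. The obstruction in Thm.~\ref{thm:main} thus disappears under Kronecker powers. It cannot be detected by comparing quantities which, like unfolding ranks, are multiplicative under such powers.
\end{remark}

\section{Extensions}\label{sec:extensions}
This section treats three situations not covered by Thm.~\ref{thm:main}: rings so short that all edges could be exceptional, mode sizes too small for injectivity, and approximate representations.

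\subsection{Short rings and graph-based formats}
The next result limits the combined savings on any two edges. Unlike Thm.~\ref{thm:main}, it is non-trivial for $d=3$.

\begin{theorem}\label{thm:pairs}
Let $r\preceq s$ with $s_0<r_0$, and put $\theta=\rho-(\tau-1)\in(0,1]$. For distinct $i,j\neq0$,
\begin{equation}\label{eq:pairs}
\frac{s_i}{r_i}+\frac{s_j}{r_j}\geq2\rho+(1-\theta)\max\Bigl(\theta,\frac1\tau\Bigr).
\end{equation}
In particular, one of the two quotients on the left exceeds $5/4$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lemma:reduce}, assume that $(r_0,R,R)\preceq(s_0,s_1,s_2)$, and write $\Phi=\Phi_2$. If $s_1$ or $s_2$ is at least $\tau R$, then Eq.~\eqref{eq:unfolding} bounds the left hand side of Eq.~\eqref{eq:pairs} from below by $\rho+\tau=2\rho+1-\theta$. We may thus assume that $s_1,s_2<\tau R$.

For $c=1,\ldots,s_0$, define
\begin{align*}
\mathcal{U}_c&=\{u:(Pu)_e=0\text{ for }e>c\},& \cX_c&=\{(Pu)_c:u\in\mathcal{U}_c\},\\
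\mathcal{V}_c&=\{v:(Qv)_e=0\text{ for }e<c\},& \cY_c&=\{(Qv)_c:v\in\mathcal{V}_c\}.
\end{align*}
Let $t_c$ be the multiplicity of $\Phi$ on $(\cX_c,\cY_c)$, and put $\delta_c=(\codim\cX_c+\codim\cY_c)/R$. Since $P$ and $Q$ are injective, $\sum_c\dim\cX_c=\sum_c\dim\cY_c=r_0R$. The mean of the $\delta_c$ is therefore $(s_1+s_2)/R-2\rho$.

By Eq.~\eqref{eq:open},
\[
\sum_{e=1}^{s_0}(Pu)_e^T\Phi(\xi\eta^T)(Qv)_e=\sum_{\alpha=1}^{r_0}(u_\alpha^T\xi)(\eta^Tv_\alpha).
\]
As a bilinear form in $u\otimes\xi$ and $v\otimes\eta$, the right hand side has rank at most $r_0$. For $u\in\mathcal{U}_c$ and $v\in\mathcal{V}_{c'}$, only the terms with $c'\leq e\leq c$ contribute on the left. In bases adapted to these two chains of subspaces, the form is thus block triangular, with diagonal blocks of ranks $t_c$. Hence the mean of the $t_c$ is at most $\rho$.

We now give two lower bounds on $\delta_c$. Extend bases of $\cX_c$ and $\cY_c$ to the whole spaces, and write the form $x^T\Phi(W)y$ as a matrix in these bases. By Lemma~\ref{lemma:mult}, the block belonging to $(\cX_c,\cY_c)$ has rank at most $t_c\rank W$. Eq.~\eqref{eq:rank} with $W=I_R$ then gives
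\[
\delta_c\geq\rho-t_c .
\]
Moreover, at most $\delta_c\tau R^2$ entries lie outside the block. If $\delta_c<1/\tau$, they all vanish for some $W\neq0$, and Eq.~\eqref{eq:rank} gives $t_c\geq\rho$. Thus $\delta_c\geq1/\tau$ whenever $t_c<\rho$.

Put $\gamma=\max(\theta,1/\tau)$, and note that $\gamma\leq(1+\theta)/2$. We claim that $\delta_c\geq\gamma(\tau-t_c)$. This is clear if $t_c\geq\tau$, and follows from the two bounds if $t_c=\tau-1$. If $t_c=\tau-k$ with $k\geq2$, then $\delta_c\geq k-(1-\theta)\geq k(1+\theta)/2$. Taking the mean over $c$ gives $(s_1+s_2)/R-2\rho\geq\gamma(\tau-\rho)$, which is Eq.~\eqref{eq:pairs}.

Finally, the right hand side of Eq.~\eqref{eq:pairs} exceeds $5/2$. This is clear for $\rho>2$, and for $1<\rho\leq2$ it is at least $2\rho+(2-\rho)/2$.
\end{proof}

For the ranks $r$ of Thm.~\ref{thm:example} and $s_0=\tau\geq5$, Eq.~\eqref{eq:pairs} gives $s_1+s_{d-1}\geq2\tau^2-2-4/\tau$. The conversion constructed there therefore has the smallest possible value of $s_1+s_{d-1}$.

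In a general graph-based format, each vertex has a core, and an index of size $r_{uv}$ is contracted along each edge $(u,v)$. A missing edge counts as an edge of rank one, so the following also covers changes of the graph.

\begin{corollary}\label{cor:graph}
Let $r$ and $s$ be edge ranks on the same $d\geq3$ vertices. Suppose that every tensor, of any mode sizes, representable with ranks $r$ is representable with ranks $s$. If $s_{uv}<r_{uv}$, then at one of the vertices $u,v$, the product of the ranks of the other incident edges grows by a factor greater than $5/4$.
\end{corollary}
\begin{proof}
Take cores with ranks $r$ whose slices run through the standard bases. In both representations, merge all vertices other than $u$ and $v$. This gives two rings of length three, the first of which is injective. Apply Lemma~\ref{lemma:equiv} and Thm.~\ref{thm:pairs}.
\end{proof}

\subsection{Small mode sizes}
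Call a representation \emph{$\ell$-injective}, where $\ell\leq d$, if the products $G_{k+1}(i_{k+1})\cdots G_{k+\ell}(i_{k+\ell})$ span $\R^{r_k\times r_{k+\ell}}$ for each $k$, with indices taken modulo $d$. The column spaces of the matrices $G_k(i_k)$ then span $\R^{r_{k-1}}$. By induction, products of more than $\ell$ consecutive cores span the full matrix space as well.

\begin{corollary}\label{cor:generic}
Let $T$ have an $\ell$-injective representation with ranks $r$, and a representation with ranks $s$, where $s_0<r_0$. Then at most $7\ell-2$ edges are exceptional. If all $r_k=R\geq2$ and all $n_k\geq n\geq2$, then almost all cores are $\ell$-injective for $\ell=2\lceil\log_nR\rceil$, provided that $d\geq\ell$.
\end{corollary}
\begin{proof}
If there are $7\ell-1$ exceptional edges, then at least $5\ell+1$ of them satisfy $\ell\leq j\leq d-\ell$. Among these we can pick six that are pairwise at least $\ell$ apart. Retain them and edge $0$, and merge the modes in between. The first representation becomes injective, which contradicts Thm.~\ref{thm:main}.

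For each $k$, the spanning condition is the non-vanishing of one of finitely many polynomials in the entries of $\ell$ cores. It is therefore enough to give one example. Index the standard basis of $\R^R$ from zero. For $0\leq i<n$, let $H(i)e_\beta=e_{n\beta+i}$ if $n\beta+i<R$, and $H(i)e_\beta=0$ otherwise. With $h=\ell/2$, every $e_\alpha$ equals $H(i_1)\cdots H(i_h)e_0$, where $i_1,\ldots,i_h$ are the digits of $\alpha$ in base $n$. The products
\[
H(i_1)\cdots H(i_h)e_0e_0^T\cdot H(j_h)^T\cdots H(j_1)^T
\]
thus include all $e_\alpha e_\beta^T$. Absorbing $e_0e_0^T$ into the $h$:th factor gives the required $\ell$ cores.
\end{proof}

\begin{example}
A generic ring with all ranks $R\geq2$ and all mode sizes $n\geq2$ has storage cost $dnR^2$. With $\ell=2\lceil\log_nR\rceil$, any exact representation of the same tensor in which some rank is below $R$ costs at least $4(d-14\ell)nR^2$. For $d\gg\log R$, lowering a single rank by one therefore nearly quadruples the storage cost. By Eq.~\eqref{eq:upper}, a factor of four suffices.
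\end{example}

\subsection{Approximate conversion}
The TR-format is not closed \cite{LQY}, so Thm.~\ref{thm:main} does not by itself exclude arbitrarily accurate approximations with lower ranks. A different argument does so, at the price of a number of exceptions that depends on $s_0$.

\begin{theorem}\label{thm:border}
Let $T$ have an injective representation with ranks $r$. Suppose that $T$ is a limit of tensors having representations with ranks $s$, where $s_0<r_0$. Then the number of exceptional edges is at most
\[
(s_0-1)(\tau s_0-r_0)\leq(s_0-1)^2 .
\]
\end{theorem}
\begin{proof}
As in Lemma~\ref{lemma:equiv}, there are linear maps $\Phi_k^\nu$ such that
\[
\Tr\bigl(\Phi_1^\nu(X_1)\cdots\Phi_d^\nu(X_d)\bigr)\longrightarrow\Tr(X_1\cdots X_d),\qquad\nu\to\infty .
\]
For $1\leq j\leq d-1$ and $0\leq c\leq s_0$, let $L_c^\nu(j)$ be the span of the entries in the first $c$ rows of $\Phi_1^\nu(X_1)\cdots\Phi_j^\nu(X_j)$, viewed as multilinear forms in $X_1,\ldots,X_j$. Pass to a subsequence along which each of these spaces has constant dimension and converges to a space $L_c(j)$. The limits have the following properties.
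\begin{enumerate}
\item[(i)] $0=L_0(j)\subseteq\cdots\subseteq L_{s_0}(j)$, and each step raises the dimension by at most $s_j$.
\item[(ii)] Fixing the argument $X_{j+1}$ maps $L_c(j+1)$ into $L_c(j)$.
\item[(iii)] For fixed $X_{j+1},\ldots,X_d$, the form $\Tr(X_1\cdots X_d)$ lies in $L_{s_0}(j)$.
\end{enumerate}
Let $F_c(j)$ be the space of $Y\in\R^{r_j\times r_0}$ for which the form $\Tr(X_1\cdots X_jY)$ lies in $L_c(j)$, and put $f_c(j)=\dim F_c(j)/r_j$. Distinct $Y$ give distinct forms, so (i) and (iii) imply
\[
f_0(j)=0,\qquad f_{s_0}(j)=r_0,\qquad f_c(j)-f_{c-1}(j)\leq s_j/r_j .
\]
By (ii), $XY\in F_c(j)$ for all $Y\in F_c(j+1)$ and $X\in\R^{r_j\times r_{j+1}}$. If the rows of the matrices in $F_c(j+1)$ span a space of dimension $m$, it follows that $f_c(j+1)\leq m\leq f_c(j)$. For fixed $c$, an open interval between consecutive integers thus contains $f_c(j)$ for at most one $j$.

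Let $j$ be exceptional. The $s_0$ increments $f_c(j)-f_{c-1}(j)$ are less than $\tau$ and add up to $r_0>(\tau-1)s_0$, so they are not all integers. Hence $f_c(j)$ is not an integer for some $1\leq c\leq s_0-1$. The bound on the increments also gives
\[
c\tau-(\tau s_0-r_0)<f_c(j)<c\tau .
\]
There are $s_0-1$ choices of $c$ and $\tau s_0-r_0\leq s_0-1$ unit intervals for each. Every such choice accounts for at most one $j$.
\end{proof}

\section{Conclusions}
We have determined, up to five entries, the price of lowering a rank of an injective tensor ring. It is the price paid by edge insertion, so the integer factor in that algorithm is a feature of the format itself. Edge insertion can nevertheless be improved on two edges, and two is the maximum when $r_0/s_0$ is within $1/2$ of its ceiling.

Two questions are left open. For the remaining values of $r_0/s_0$, we have only shown that the largest possible number of exceptional edges lies between two and five. For approximate conversions, our bound on this number grows with $s_0$, and we do not know whether it can be replaced by a constant.

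\end{document}
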